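\documentclass[3p, authoryear]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cc}{\mathrm{cc}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}
\title{The Communication Complexity of Checking Pareto-Optimality in\\
House Markets with Navigable Preference Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a house market with $n$ agents and single-peaked preferences, $\Theta(n)$
bits of communication are necessary and sufficient to check Pareto-optimality
\citep{beynier2020}. In this paper we determine the deterministic
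communication complexity of this problem, up to an absolute constant factor,
on every \emph{navigable} domain of strict preferences. This class includes
the Euclidean domains and all domains on which strategy-proofness against
adjacent swaps implies strategy-proofness. Once the resources on which all
orders agree are deleted, the complexity on a domain $D$ is
$\Theta(n+\log Z(D))$, where $Z(D)$ counts matchings among the pairs of
resources that can be ranked top two as the market empties. One procedure, the
Navigator, attains this bound on all these domains. The lower bound does not
require navigability. We deduce that $O(n)$ bits suffice on every
single-crossing domain, whereas houses on a square grid, ranked by distance,
require $\Theta(n\log n)$ bits, as unrestricted preferences do.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Economists and computer scientists have long asked how much agents must reveal
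before an allocation can be declared efficient or stable (e.g.
\citealp{segal2007,gonczarowski2019}). We study this question in the
\emph{house market} of \citet{shapley1974}, where each of $n$ agents holds one
indivisible resource. With strict preferences, an allocation is Pareto-optimal
exactly when no agents envy one another along a cycle \citep{abraham2004}. A
cycle can be detected with $O(n\log n)$ bits by letting the agents point to
one another in a depth-first manner. This standard idea underlies the protocol
of \citet{gonczarowski2024} for Top Trading Cycles and the two-party protocol
for directed cycles in \citet{cheng2026}.

In many markets, only some preferences are plausible, and a large variety of
restricted domains has been proposed \citep{elkind2022}. Some questions about
them have been answered for all domains at once. \citet{kumar2021}
characterized the domains on which local strategy-proofness implies
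strategy-proofness. \citet{goel2025} characterized those on which Top Trading
Cycles is the only efficient, individually rational and strategy-proof rule.

For communication, the closest earlier work is that of \citet{beynier2020}.
Building on the Crawler of \citet{bade2019}, they designed the \emph{Diver},
which checks Pareto-optimality with $O(n)$ bits under single-peaked
preferences. They also proved a matching lower bound, by a fooling set argument
that gives $\log|D|$ bits on any domain $D$. This leaves open what makes a
domain easy. Size is not the answer: we will see natural domains with $O(n^4)$
orders that are as hard as the unrestricted one.

In this paper we answer the question for deterministic protocols on a large
class of strict domains, which we call \emph{navigable}
(Section~\ref{sec:prelim}). It contains both classes of domains mentioned
above, as well as the Euclidean domains of any dimension. We attach to each
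domain a number $Z(D)$, the largest number of matchings in a family of graphs
that can be read off $D$. If $D$ is navigable, and the resources on which all
its orders agree have been deleted, we show that the communication complexity
$\cc(D)$ satisfies
\[
\max\{n/4,\ \log_3 Z(D)\}\ \le\ \cc(D)\ \le\ 21\,n+64\log_2 Z(D).
\]
The upper bound comes from the \emph{Navigator}, a generalization of the Diver
in which agents point to resources using an adaptive code
(Section~\ref{sec:navigator}). The lower bound comes from an adversary argument
and does not use navigability (Section~\ref{sec:optimal}). The Navigator is
therefore within a constant factor of the best protocol tailored to $D$, a
guarantee in the spirit of universal optimality for graph algorithms
\citep{haeupler2024}. We also show that the formula can fail without
navigability. Finally, we apply the bounds to several classical domains
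(Section~\ref{sec:domains}).

\section{Preliminaries}
\label{sec:prelim}

Let $\R$ be a set of $n$ resources, each held by a different agent. We name
each agent after the resource she holds. A \emph{domain} $D$ is a nonempty set
of linear orders over $\R$, known to everyone. Each agent $x$ privately knows
her preference ${\succ_x}\in D$, and she \emph{envies} $y$ if $y\succ_x x$. We
write $top_S(\succ)$ for the best resource of $S\subseteq\R$ according to
$\succ$. Logarithms are in base $2$ unless another base is shown.

The problem \textsc{CheckPO} asks whether the current allocation is
Pareto-optimal, that is, whether every other allocation makes some agent worse
off. This holds if and only if there is no cycle of envy \citep{abraham2004}.
Equivalently, the agents can be listed so that each envies only agents listed
before her.

As in \citet{beynier2020}, we count the bits sent by the agents to a center,
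whose own announcements are free. Formally, a \emph{protocol} is a binary tree.
At each internal node, a designated agent chooses a child as a function of her
preference, and each leaf carries an answer. The profiles that reach a given
node form a product set \citep{kushilevitz1997}. We denote by $\cc(D)$ the
least depth of a protocol that solves \textsc{CheckPO} on all profiles in
$D^n$.

A resource $x$ is \emph{fixed} if all orders of $D$ rank the same set $A$ of
resources above it. In that case the agents of $A\cup\{x\}$ envy only resources
of $A$, so $x$ lies on no cycle. Fixed resources can thus be deleted without
changing $\cc(D)$.

\medskip

We now introduce the graphs that govern the complexity. For $S\subseteq\R$, let
$T(S)=\{top_S(\succ)\mid{\succ}\in D\}$ be the set of possible tops, with
$T(\emptyset)=\emptyset$.

\begin{definition}[Top-two graph]
The graph $G(S)$ has vertex set $T(S)$. Two resources $x$ and $y$ are adjacent
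if some order of $D$ ranks $x$ first and $y$ second within $S$, and another
ranks $y$ first and $x$ second within $S$.
\end{definition}

The graph $G(\R)$ goes back to \citet{aswal2003}. The top-two condition of
\citet{goel2025} says that every $G(S)$ is complete. The following fact is
immediate from the definitions.

\begin{observation}
\label{obs:persist}
If $S'\subseteq S$, then $T(S)\cap S'\subseteq T(S')$, and every edge of $G(S)$
with both ends in $S'$ is an edge of $G(S')$.
\end{observation}

For a graph $G$, let $Z(G)$ be the number of its matchings (sets of pairwise
disjoint edges), including the empty one.

\begin{definition}
A \emph{picking order} is an enumeration $\sigma=(\sigma_1,\dots,\sigma_n)$ of
$\R$ such that $\sigma_t\in T(S_t)$ for all $t$, where
$S_t=\{\sigma_t,\dots,\sigma_n\}$. Let $G_\sigma$ be the union of
$G(S_1),\dots,G(S_n)$. We set $Z(D)=\max_\sigma Z(G_\sigma)$, where $\sigma$
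ranges over the picking orders.
\end{definition}

With single-peaked preferences, an agent can tell whether she holds her top by
looking at her two neighbours on the axis. The next definition isolates this
property.

\begin{definition}[Navigability]
A \emph{guide} for $D$ assigns to each nonempty $S\subseteq\R$ a graph
$\Gamma(S)$ on $T(S)$ with the following property: for every ${\succ}\in D$,
every $x\in T(S)$ other than $top_S(\succ)$ has a neighbour $y$ with
$y\succ x$. The domain is \emph{navigable} if its top-two graphs form a guide.
\end{definition}

Every domain has a guide, namely the complete graphs, and every guide contains
the top-two graphs. Navigability thus says that the smallest candidate for a
guide is indeed one. It is preserved when resources are deleted.

\begin{example}
In the single-peaked domain, $G(S)$ is the path that runs through $S$ along the
axis. Each resource has at most two later neighbours in $G_\sigma$, so
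$Z(D)\le 3^n$. In the unrestricted domain, $G_\sigma$ is complete and
$\log Z(D)=\Theta(n\log n)$. Both domains are navigable.
\end{example}

We say that $D$ has \emph{Property L} if, for all ${\succ},{\succ'}\in D$ and
$x\in\R$, one can go from $\succ$ to $\succ'$ within $D$ by swaps of adjacently
ranked resources, in such a way that $x$ is swapped at most once with each
resource that $\succ$ ranks below it. \citet{kumar2021} proved that these are
exactly the domains on which every voting rule that cannot be manipulated by an
adjacent swap is strategy-proof. Our proofs use only the definition.

\begin{proposition}
\label{prop:examples}
The following domains are navigable:
\begin{enumerate}
\item every domain with Property L;
\item every domain that satisfies the top-two condition;
\item the domain of all orders single-peaked on a given connected graph, i.e.
whose top segments all induce connected subgraphs;
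\item the \emph{Euclidean} domain, in which the resources are distinct points
of $\mathbb{R}^d$ and $D$ consists of all strict rankings by distance to a
point $z$ of a given nonempty open convex set $\Omega$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let ${\succ}\in D$ and $x\in T(S)\setminus\{top_S(\succ)\}$. Choose
${\succ^0}\in D$ with $top_S(\succ^0)=x$. In each case we find a neighbour $y$
of $x$ in $G(S)$ with $y\succ x$.

(1) Follow the swaps from $\succ^0$ to $\succ$ given by Property L for $x$. The
first swap after which $x$ is not the top of $S$ exchanges $x$ with some
$y\in S$. The orders just before and just after it show that $\{x,y\}$ is an
edge. This pair is never swapped again, so $y\succ x$.

(2) The graph $G(S)$ is complete, and we take $y=top_S(\succ)$.

(3) The top segment of $\succ$ that ends at $x$ is connected and meets
$S\setminus\{x\}$. Within it, take a shortest path from $x$ to
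$S\setminus\{x\}$, and let $y$ be its last vertex. Then $y\succ x$, and the
interior of the path avoids $S$. List the path from either end, and then add
the other vertices one at a time, preserving connectivity. This gives the two
orders required for the edge $\{x,y\}$.

(4) Let $z^0$ and $z$ induce $\succ^0$ and $\succ$. The bisectors of $x$ and
$y$, for $y\in S\setminus\{x\}$, are distinct hyperplanes. After a small
perturbation of $z$, no point of the segment from $z^0$ to $z$ lies on two of
them. Let $y$ correspond to the first bisector crossed. At the crossing point,
$x$ and $y$ are strictly closer than the rest of $S$, so generic points on
either side of it show that $\{x,y\}$ is an edge. The segment crosses this
bisector only once, so $y\succ x$.
\end{proof}

\section{The Navigator}
\label{sec:navigator}

Fix a guide $\Gamma$, and let $N_S(x)$ be the set of neighbours of $x$ in
$\Gamma(S)$. The center maintains the set $S$ of remaining agents, a stack $P$
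in which each agent envies the next one, and a set $C$ of \emph{candidates}. It
questions the last agent $x$ of the stack, who gives one of three answers.
\begin{enumerate}
\item[(1)] She envies no candidate. She then leaves with her resource. The new
candidates are her neighbours, together with the resources that her departure
turns into possible tops.
\item[(2)] She envies a candidate that is on the stack. The procedure returns
`not PO'.
\item[(3)] Otherwise, she names a candidate $y$ that she envies. Then $y$ is
pushed on the stack, and its neighbours become the candidates.
\end{enumerate}
After answer (1), the previous agent is thus asked about the neighbours of
\emph{the agent who left}, and not again about her own. This ensures that the
neighbourhood of each resource is used at most twice.

It remains to say how a resource is named. A fixed-length code would be
wasteful when a few resources are candidates again and again without being
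chosen. We therefore give each resource $y$ a \emph{load} $\ell(y)$, initially
$0$, and use a multiplicative weights rule (see \citealp{arora2012} for the
general method). At a question for which $F=C\setminus P$ is nonempty, let
\begin{equation}
\label{eq:code}
W=\sum_{y\in F}2^{-\ell(y)},\qquad
q(y)=\frac{2^{-\ell(y)}}{W},\qquad
\lambda=\max\{0,\log W\}.
\end{equation}
The resources of $F$ are named with a prefix code of lengths
$\lceil\log(1/q(y))\rceil$, which exists by Kraft's inequality. Whatever the
answer, the load of every $y\in F$ then increases by $\lambda q(y)$.

Algorithm~\ref{algo:navigator} summarizes the procedure. It never computes
$Z(D)$. On the single-peaked domain, if an empty stack always receives the
leftmost remaining agent, it performs the same screening as the Diver.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{A domain $D$ with a guide $\Gamma$, and agents with preferences in $D$}
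\KwOut{PO or not PO}
$S\gets\R$; $P\gets$ empty stack; $\ell(y)\gets0$ for all $y\in\R$\;
\While{$S\neq\emptyset$}{
  \If{$P$ is empty}{
    push some $x\in T(S)$ on $P$; $C\gets N_S(x)$\;
  }
  $x\gets$ last agent of $P$; $F\gets C\setminus P$\;
  question $x$ about $C$ using the code \eqref{eq:code}, then update the loads
  in $F$\;
  \uIf{$x$ envies no resource of $C$}{
    $C\gets N_S(x)\cup\big(T(S\setminus\{x\})\setminus T(S)\big)$\;
    pop $x$ from $P$; $S\gets S\setminus\{x\}$\;
  }
  \uElseIf{$x$ envies a resource of $C\cap P$}{
    \Return not PO\;
  }
  \Else{
    $x$ names some $y\in F$ that she envies\;
    push $y$ on $P$; $C\gets N_S(y)$\;
  }
}
\Return PO\;
\caption{The Navigator}
\label{algo:navigator}
\end{algorithm}

\begin{example}
Consider the domain of orders single-peaked on the cycle $r_1r_2r_3r_4$, guided
by its top-two graphs, and the profile
\begin{align*}
r_1:&\enspace r_2\succ r_3\succ r_1\succ r_4, &
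r_2:&\enspace r_2\succ r_1\succ r_3\succ r_4,\\
r_3:&\enspace r_4\succ r_3\succ r_2\succ r_1, &
r_4:&\enspace r_1\succ r_4\succ r_2\succ r_3.
\end{align*}
Agent $r_1$ is asked about $\{r_2,r_4\}$ and names $r_2$. Agent $r_2$ envies
neither $r_1$ nor $r_3$, and leaves. Agent $r_1$ is now asked about the
neighbours of $r_2$ and names $r_3$, who in turn names $r_4$. Agent $r_4$
envies $r_1$, who is on the stack, so the answer is `not PO'.
\end{example}

We first check that the candidates are always sufficient.

\begin{proposition}
\label{prop:correct}
With any guide, the Navigator solves \textsc{CheckPO} using at most $2n$
questions.
\end{proposition}

\begin{proof}
Answer (1) occurs at most $n$ times, answer (2) at most once, and answer (3) at
most $n-1$ times. By Observation~\ref{obs:persist} and induction, $P$ and $C$
are contained in $T(S)$ at every question. We claim that if the questioned
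agent envies a resource of $S$, then she envies a resource of $C$.

If she has just been pushed, this is the definition of a guide. Otherwise, call
her $w$. She envies the agent $x$ who has just left. Let $S$ be the remaining
set before that departure, and suppose that $w$ envies a resource of
$S\setminus\{x\}$. If $x\ne top_S(\succ_w)$, the guide provides $y\in N_S(x)$
with $y\succ_w x\succ_w w$, as required. If $x=top_S(\succ_w)$, let $y$ be the
second resource of $S$ in $\succ_w$. Then $w$ envies $y$, and
$y\in T(S\setminus\{x\})$. If $y\notin T(S)$, it is a candidate. If
$y\in T(S)$, it has a neighbour in $\Gamma(S)$ that $w$ prefers to it. This
neighbour can only be $x$, so $y$ is again a candidate. This proves the claim.

If the output is `PO', each agent therefore envies only agents who left before
her. If it is `not PO', a final segment of the stack is a cycle of envy.
\end{proof}

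We turn to the communication cost. Number the questions $k=1,2,\dots$, and index
$C$, $F$, $q$ and $\lambda$ accordingly, with $\lambda_k=0$ when $F_k$ is
empty. Let $\ell_k(y)$ be the load of $y$ after question $k$, and let $L(y)$ be
its final load. Question $k$ adds $\lambda_k$ to the total load, so
\[
\Lambda:=\sum_k\lambda_k=\sum_y L(y).
\]
Two bits tell which answer is given, and naming $y$ at question $k$ takes at
most $\lambda_k+L(y)+1$ more. No resource is named twice. Hence the number of
bits sent is at most
\begin{equation}
\label{eq:cost}
5n+2\Lambda .
\end{equation}
This already settles the case of guides of small degree.

\begin{proposition}
\label{prop:degree}
If all graphs of the guide have maximum degree at most $\Delta$, the Navigator
uses at most $5n+4n\log(\Delta+2)$ bits, and the agents need at most
$(2\Delta+1)n$ pairwise comparisons in total. In particular,
$\cc(D)=O(n\log n)$ for every domain.
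\end{proposition}

\begin{proof}
A resource becomes a possible top only once, so $\sum_k|C_k|\le2n\Delta+n$. An
agent can answer by comparing each candidate with her own resource. Finally,
$\lambda_k\le\log(1+|C_k|)$, and concavity gives
$\Lambda\le 2n\log(\Delta+2)$.
\end{proof}

In general, we bound $\Lambda$ by counting matchings. For a given run, let $H$
be the bipartite graph that joins each question $k$ to the resources of $F_k$.
We turn the loads into a fractional matching of $H$ with large entropy. The
link between this entropy and the number of matchings is classical (e.g.
\citealp{cuckler2009}), and we prove the simple form that we need.

\begin{lemma}
\label{lem:entropy}
$\Lambda\le 8\log Z(H)$.
\end{lemma}

\begin{proof}
For each edge $e=(k,y)$ of $H$ with $\lambda_k>0$, set
\[
p_e=\frac{\lambda_k\,q_k(y)}{\max\{\lambda_k,L(y)\}}
   =\frac{\ell_k(y)-\ell_{k-1}(y)}{\max\{\lambda_k,L(y)\}},
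\]
and ignore the other edges. By the first expression, the $p_e$ sum to at most
$1$ at each question. By the second, they sum to at most $1$ at each resource.
Moreover,
\[
\log\frac1{p_e}\ \ge\ \log\frac1{q_k(y)}\ =\ \lambda_k+\ell_{k-1}(y)
\ \ge\ \max\{\lambda_k,\ell_k(y)\}.
\]
Since $\ell_k(y)\le L(y)$, we have
$\max\{\lambda_k,\ell_k(y)\}/\max\{\lambda_k,L(y)\}\ge\ell_k(y)/L(y)$.
Therefore
\[
p_e\log\frac1{p_e}\ \ge\
\frac{\big(\ell_k(y)-\ell_{k-1}(y)\big)\,\ell_k(y)}{L(y)}\ \ge\
\frac{\ell_k(y)^2-\ell_{k-1}(y)^2}{2L(y)} .
\]
Over the edges at $y$, the right-hand sides add up to $L(y)/2$. Hence
$\sum_e p_e\log(1/p_e)\ge\Lambda/2$.

Now let each question independently select at most one of its edges, choosing
$e$ with probability $p_e/2$. Let $M$ consist of the selected edges whose
resource lies on no other selected edge. Then $M$ is a matching. By
independence and the union bound, $\Pr[e\in M]\ge p_e/4$. For every matching
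$M_0$, we also have $\Pr[M=M_0]\le\prod_{e\in M_0}p_e$. The entropy of $M$ is
thus at least
\[
\mathbb{E}\sum_{e\in M}\log\frac1{p_e}\ \ge\
\frac14\sum_e p_e\log\frac1{p_e}\ \ge\ \frac\Lambda8 ,
\]
and it is at most $\log Z(H)$.
\end{proof}

\begin{theorem}
\label{thm:upper}
On a navigable domain $D$, the Navigator guided by the top-two graphs uses at
most $21n+64\log Z(D)$ bits.
\end{theorem}

\begin{proof}
Every agent who leaves is a possible top at that time. The order of departures
can thus be extended to a picking order $\sigma$, and every graph $G(S)$ used
in the run is a subgraph of $G_\sigma$. By \eqref{eq:cost} and
Lemma~\ref{lem:entropy}, it suffices to show that
$Z(H)\le 2^nZ(G_\sigma)^4$.

The candidates of each question are created either by the push or by the
departure of some agent $x$, which we call its \emph{source}. Each agent is the
source of at most one question of each kind. We split the edges $(k,y)$ of $H$
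into three graphs:
\begin{itemize}
\item $H_1$, if $k$ comes from a push;
\item $H_2$, if $k$ comes from a departure and $y$ is a neighbour of the
source;
\item $H_3$, if $k$ comes from a departure that made $y$ a possible top.
\end{itemize}
Clearly $Z(H)\le Z(H_1)Z(H_2)Z(H_3)$. Each resource lies on at most one edge of
$H_3$, so $Z(H_3)\le2^n$.

Take a matching of $H_1$, and replace each edge $(k,y)$ with the arc from the
source $x$ of $k$ to $y$. Then $\{x,y\}$ is an edge of $G_\sigma$, and all
in-degrees and out-degrees are at most one. Since $y\in S\setminus P$, it has
not yet been pushed when $x$ is. The arcs therefore form disjoint paths, and
the underlying undirected edges determine their directions, and hence the
matching. A union of disjoint paths is a union of two matchings, so
$Z(H_1)\le Z(G_\sigma)^2$. The same argument, with the order of departures in
place of the order of pushes, gives $Z(H_2)\le Z(G_\sigma)^2$.
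\end{proof}

\section{Optimality of the Navigator}
\label{sec:optimal}

We now show that every protocol has to pay for the matchings of $G_\sigma$.
Each edge of $G_\sigma$ is a possible improving swap, and a protocol must rule
out all of them before it answers `PO'. Our adversary keeps many matchings of
possible swaps alive. The difficulty is that it must also remain consistent
with some Pareto-optimal profile. We show that both goals can be met while
losing only a factor of three per bit.

\begin{theorem}
\label{thm:lower}
For every domain $D$, we have $\cc(D)\ge\log_3Z(D)$.
\end{theorem}

\begin{proof}
Fix a picking order $\sigma$, and rename the resources so that
$\sigma=(1,\dots,n)$. Let $h_x(\succ)$ be the largest resource that agent $x$
envies when her preference is $\succ$, or $0$ if there is none. For nonempty
$X\subseteq D$, let $h_x(X)=\min_{{\succ}\in X}h_x(\succ)$.

We write the edges of $G_\sigma$ as $uv$ with $u<v$. By
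Observation~\ref{obs:persist}, such an edge belongs to $G(S_u)$. We can thus
fix an order ${\succ^{uv}}\in D$ that ranks $u$ first and $v$ second within
$S_u$, and an order ${\succ^{vu}}\in D$ that ranks $v$ first and $u$ second
within $S_u$. With preference $\succ^{vu}$, agent $u$ envies $v$, and otherwise
only resources smaller than $u$. Also, $h_v(\succ^{uv})=u$ and
$h_v(\succ^{vu})<u$.

The adversary walks down the tree of a correct protocol. Let $\prod_xX_x$ be
the set of profiles that reach the current node. The adversary maintains a
nonempty family $\M$ of matchings of $G_\sigma$, and a set $E$ of edges
contained in all of them, such that for every $M\in\M$:
\begin{enumerate}
\item[(a)] $h_x(X_x)<x$ for every agent $x$ not covered by $M$;
\item[(b)] ${\succ^{vu}}\in X_u$ and $h_v(X_v)<u$ for every $uv\in M$;
\item[(c)] ${\succ^{uv}}\in X_v$ for every $uv\in M\setminus E$.
\end{enumerate}
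At the root, $X_x=D$ for all $x$. We take $E=\emptyset$ and let $\M$ contain
all matchings. Condition (a) holds because $x\in T(S_x)$, and (b) and (c) hold
by the choice of the orders.

Suppose that agent $x$ speaks at the current node. Her bit splits $X_x$ into
two sets $X'$ and $X''$, named so that $X'$ contains an order attaining
$h_x(X_x)$. Only the conditions on $X_x$ can be affected. We sort the matchings
$M\in\M$ into three classes.
\begin{itemize}
\item If $x$ is not covered by $M$, or is the larger end of an edge of $E$,
then $M$ goes to class 1.
\item If $x$ is the smaller end of an edge $xv\in M$, then $M$ goes to class 1
when ${\succ^{vx}}\in X'$, and to class 2 otherwise.
\item If $x$ is the larger end of an edge $ux\in M\setminus E$, then $M$ goes
to class 1 when ${\succ^{ux}}\in X'$. Otherwise ${\succ^{ux}}\in X''$, so
$h_x(X'')\le u$. Then $M$ goes to class 2 if $h_x(X'')<u$, and to class 3 if
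$h_x(X'')=u$.
\end{itemize}
The matchings of class 1 satisfy (a)--(c) after the answer $X'$, and those of
class 2 satisfy them after the answer $X''$. All matchings of class 3 contain
\emph{the same} edge $ux$, namely the one with $u=h_x(X'')$. They satisfy
(a)--(c) after the answer $X'$, provided that this edge is added to $E$. The
adversary keeps a largest class and answers accordingly. The sets $X_x$ stay
nonempty, and $|\M|$ is divided by at most three.

Consider now the leaf that is reached, and any $M\in\M$. Give each smaller end
$u$ of an edge $uv\in M$ the order $\succ^{vu}$. Give every other agent $x$ an
order of $X_x$ attaining $h_x(X_x)$. This profile reaches the leaf. List the
agents as $1,\dots,n$ and, for each $uv\in M$, move $v$ to the position just
before $u$. By (a) and (b), each agent envies only agents listed before her.
The leaf must therefore answer `PO'.

If $M$ had an edge $uv\notin E$, then by (b) and (c) the leaf would also be
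reached by a profile in which $u$ and $v$ envy each other. This is impossible,
so $M=E$. Hence $|\M|=1$, and the leaf has depth at least
$\log_3Z(G_\sigma)$.
\end{proof}

The term linear in $n$ is necessary as well.

\begin{proposition}
\label{prop:linear}
If $D$ has no fixed resource, then $\cc(D)\ge n/4$.
\end{proposition}

\begin{proof}
Write $x\gg y$ if all orders of $D$ rank $x$ above $y$. Call two distinct
resources \emph{rivals} if they are incomparable for $\gg$. By assumption,
every resource has a rival. On a Pareto-optimal profile, an agent who is envied
by a rival must send a bit. Indeed, if she were silent, we could change her
preference so as to create a swap without changing the run. It thus suffices to
find a Pareto-optimal profile in which at least $n/4$ agents are envied by a
rival.

First give all agents the same order ${\succ^0}\in D$. This profile is
Pareto-optimal, and we are done if at least $n/2$ resources have a rival below
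them in $\succ^0$. Otherwise, the resources with no such rival form a chain
$c_1\gg\dots\gg c_k$ with $k>n/2$.

For a resource $w$, the elements of the chain with $c_i\gg w$ form a prefix,
and those with $w\gg c_i$ form a suffix. The rivals of $w$ on the chain thus
form an interval, and these intervals cover the chain. Take a minimal subcover
$I_1,\dots,I_p$, ordered along the chain, with corresponding resources
$w_1,\dots,w_p$. If $j\ge i+2$, minimality provides an element $c\in I_{i+1}$
that lies after $I_i$ and before $I_j$. Hence $w_i\gg c\gg w_j$.

Let $J$ be the set of odd indices or the set of even indices, whichever covers
at least $k/2$ elements. For $j\in J$, choose ${\succ^j}\in D$ that ranks the
last element of $I_j$, and hence all of $I_j$, above $w_j$. Define the
\emph{index} of an agent $x$ as the least $j\in J$ such that $x=w_j$ or
$x\succ^jw_j$, and give her the order $\succ^j$. If there is no such $j$, give
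her the index $\infty$ and the order $\succ^0$.

No agent envies an agent of larger index, and agents of equal index have the
same order. The profile is therefore Pareto-optimal. For $j\in J$, agent $w_j$
has index $j$, because $w_i\gg w_j$ for all smaller $i\in J$. She thus envies
all of $I_j$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:linear}
together give our main result.

\begin{theorem}
\label{thm:main}
For every navigable domain $D$ with no fixed resource,
\[
\max\{n/4,\ \log_3Z(D)\}\ \le\ \cc(D)\ \le\ 21n+64\log Z(D).
\]
In particular, the worst-case communication of the Navigator, guided by the
top-two graphs, is within an absolute constant factor of that of the best
deterministic protocol for $D$.
\end{theorem}

The upper bound does not extend to all domains.

\begin{proposition}
\label{prop:fail}
There are domains, with arbitrarily large $n$, such that $\log Z(D)=O(n)$ and
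$\cc(D)=\Omega(n\log n)$.
\end{proposition}

\begin{proof}
Take ordinary resources $1,\dots,m$ and special resources $s_1,\dots,s_d$,
where $d=\lceil\sqrt m\,\rceil$. Let $D$ contain all orders in which the
ordinary resources, read from the top, first increase and then decrease. Either
part may be empty.

If ordinary resources $y>x$ are first and second within $S$, they must be the
two largest ordinary resources of $S$. So each $G(S)$ has at most one edge
between ordinary resources, and $G_\sigma$ has at most $n$ such edges. Hence
$Z(D)\le2^nn^d$.

For $f:\{1,\dots,m\}\to\{1,\dots,d\}$, form the list
$s_1,f^{-1}(1),s_2,f^{-1}(2),\dots$, with each preimage in increasing order.
Any two consecutive entries are, in that order, the top two resources of some
order of $D$. There is thus a Pareto-optimal profile in which $s_1$ envies
nobody and every other agent envies exactly her predecessor in the list.

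The union of the envy relations of two different lists contains a cycle, since
otherwise both lists would coincide with a topological order of that union. Let
each agent on a simple cycle take her preference from the profile that provides
her outgoing arc. This gives a mixture of the two profiles that is not
Pareto-optimal. The $d^m$ profiles therefore reach distinct leaves, and
$\cc(D)\ge m\log d$.
\end{proof}

\section{Easy and hard domains}
\label{sec:domains}

We first show that the linear bound of the Diver holds on many other domains.
These need not be navigable, since Proposition~\ref{prop:degree} accepts any
guide.

\begin{proposition}
\label{prop:easy}
On each of the following domains, and on their subsets, \textsc{CheckPO} can be
solved with $O(n)$ bits and $O(n)$ pairwise comparisons:
\begin{enumerate}
\item any single-crossing domain, i.e. one whose orders can be sequenced so
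that each pair of resources changes its relative ranking at most once;
\item any domain with an axis such that, in each triple of resources, the
middle one is never first or is never last;
\item the orders single-peaked on a circle;
\item the strict rankings of $n$ given points of the plane by linear utility
functions.
\end{enumerate}
Both bounds are asymptotically optimal when no resource is fixed.
\end{proposition}

The second family contains the single-peaked domain, the single-dipped domain
and the alternating scheme of \citet{fishburn1997}.

\begin{proof}
In each case we give a guide of maximum degree two.

(1) The orders with a given top in $S$ are consecutive in the sequence. Join
the tops of consecutive blocks. If $\succ$ lies outside the block of $x$, let
$y$ be the top of the next block in the direction of $\succ$. The pair
$\{x,y\}$ changes its ranking between these two blocks and nowhere else, so
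$y\succ x$.

(2) Join the elements of $T(S)$ that are consecutive on the axis. In a triple
of $T(S)$ the middle resource can be first, so it is never last. Hence the
neighbour of $x$ in the direction of $top_S(\succ)$ is preferred to $x$.

(3) Join the elements of $S$ that are consecutive on the circle. The top
segment ending at $x$ is an arc. If it contains another element of $S$, it
contains a neighbour of $x$.

(4) Take the boundary of the convex hull of $S$. On the vertices of a convex
polygon, a linear function without ties has only one local maximum.

Optimality follows from Proposition~\ref{prop:linear}, since the result of a
comparison can be sent as one bit.
\end{proof}

Two apparently mild relaxations of single-peakedness, on the other hand, lose
the whole advantage. The first replaces a street with a town.

\begin{proposition}
\label{prop:grid}
Let $n=m^2$, let the resources be the points of the grid $\{1,\dots,m\}^2$, and
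let $D$ be the Euclidean domain with $\Omega=(0,m+1)^2$. Then
$\cc(D)=\Theta(n\log n)$.
\end{proposition}

This domain has only $O(n^4)$ orders, one for each cell that the bisectors cut
out of $\Omega$. Counting orders would thus give only a logarithmic lower
bound.

\begin{proof}
The upper bound is Proposition~\ref{prop:degree}. For the lower bound, note
that every resource is a possible top, so every enumeration is a picking order.
Write $k'=m+1-k$. First remove all columns except the columns $k$ and $k'$ with
$k\le m/4$. Then, for $k=\lfloor m/4\rfloor,\dots,1$, remove column $k$ from
bottom to top, followed by column $k'$.

Consider the remaining set $S$ just before $x=(k,i)$ is removed. Let
$g=k'-k>m/2$, and let $y=(k',i-\delta)$ be a grid point with
$0<\delta<\sqrt g$. Take the closed disk that is tangent to column $k'$ at $y$
and has $x$ on its boundary. Its diameter is $g+\delta^2/g<g+1$, so it does not
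reach column $k-1$. It meets column $k$ between heights $i-2\delta$ and $i$. It
therefore contains no point of $S$ other than $x$ and $y$. Its center lies in
$\Omega$, and small perturbations of the center show that $\{x,y\}$ is an edge
of $G(S)$.

Let $s=\lfloor\sqrt{m/8}\rfloor$, for $m\ge 8$, and cut the rows into blocks of
$s$ consecutive rows. Since $2s<\sqrt g$, block $j+1$ of column $k$ is
completely joined in $G_\sigma$ to block $j$ of column $k'$. This gives
$\lfloor m/4\rfloor(\lfloor m/s\rfloor-1)$ disjoint copies of $K_{s,s}$, each
with $s!$ perfect matchings. Hence $\log Z(D)=\Omega(n\log n)$, and
Theorem~\ref{thm:lower} applies.
\end{proof}

The second relaxation, due to \citet{arrow1963}, requires single-peakedness
only on each triple of resources, without a common axis. This is enough to
exclude majority cycles, but not to make \textsc{CheckPO} easy.

\begin{proposition}
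For every even $n$, there is a domain that is single-peaked on every triple and
satisfies $\cc(D)=\Theta(n\log n)$.
\end{proposition}

\begin{proof}
Let $n=2m$, with resources $x_1,\dots,x_m$ and $y_1,\dots,y_m$. Let $D$ contain
the orders that rank $x_1\succ\dots\succ x_m$, are single-peaked on the axis
$y_1,\dots,y_m$ when restricted to the $y_j$, and rank at most one $y_j$ above
$x_m$.

Every triple has a resource that is never last. This is its $x_i$ of least
index if it contains one, and its middle $y_j$ otherwise. So $D$ is
single-peaked on every triple.

Take a picking order that starts with $x_1,\dots,x_m$. Any $y_j$ can be
inserted just before or just after $x_t$ in the sequence of the $x_i$, so
$\{x_t,y_j\}$ is an edge of $G(S_t)$. Hence $Z(D)\ge m!$, and we conclude by
Theorem~\ref{thm:lower} and Proposition~\ref{prop:degree}.
\end{proof}

\section{Future work}
\label{sec:future}

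The main question left open is the complexity of domains that are not
navigable. By Proposition~\ref{prop:fail}, it is not determined by
$n+\log Z(D)$, and the proof suggests that long cycles of envy must be counted
as well. We also do not know whether Theorem~\ref{thm:lower} extends, up to a
constant factor, to randomized or nondeterministic protocols. Finally, our
results concern strict preferences. It remains to be seen whether a similar
formula holds on navigable domains when indifferences are allowed.

\end{document}
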